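# Task-driven Latent Feasibility with Non-summable Weights: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Task-driven Latent Feasibility (TLF) scheme of Liu, Mu, Chen, Fan and Luo minimizes a nonconvex image model $F$. It averages a proximal gradient step with the output of a module built from a task energy $G$, and keeps the average only if it does not raise $F$. Its finite-length theorem requires geometrically decaying weights, which switch the module off. We determine how slowly the weights may decay. If $F$ is semialgebraic and the module returns a nearest minimizer of $G$, or a proximal point of a convex $G$, no decay is needed. For nonconvex, nonsmooth $F$ and $G$ with Łojasiewicz exponents $\theta$ and $\vartheta$, a proximal module and weights of order $k^{-a}$, we prove finite length whenever
$$(1-a)\,\frac{2\vartheta-1}{2\vartheta}<\frac{1-\theta}{2\theta-1}.$$
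Whenever this inequality fails, there is an instance on which TLF does not converge. For rational exponents with $\vartheta>2/3$, there is also a semialgebraic instance with infinite length. Finally, if the accepted weights have infinite sum, every accumulation point is critical for both energies.

## I. Introduction

Maximum a posteriori estimation reduces deblurring, inpainting and related restoration problems to
$$\min_{x\in\mathbb R^n}F(x)=f(x)+\psi(x),\tag{1}$$
with a smooth data term $f$ and a prior $\psi$ that may be nonconvex and nonsmooth. For semialgebraic $F$, bounded proximal gradient (PG) sequences have finite length by the Kurdyka–Łojasiewicz (KL) inequality [2], [3]. Summable errors are allowed in this theory if sufficient decrease is retained [4].

Many methods compare the PG step with a second candidate. For extrapolated candidates, [5] and [6] prove that accumulation points are critical and give rates for the objective values. Convergence of the whole sequence is known when the extra displacement is bounded by a multiple of the PG residual [7], or when the candidate passes an approximate optimality test for $F$ [8]. A candidate driven by a different energy need not satisfy either requirement.

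Liu, Mu, Chen, Fan and Luo [1] introduced TLF to use such a candidate. They prove finite length for semialgebraic $F$ with convex $f$, when the task module has weight $\alpha_k=\alpha_0\gamma^k$ with $\gamma<1$. These weights can prevent the task constraint from being met. For example, if $F$ is the indicator of $[0,1]$, the module returns $0$ and $x^0=1$, then the limit is $\prod_k(1-\alpha_k)>0$.

Non-summable weights are standard in convex bilevel optimization [9]. Merchav and Sabach [10] allow one level to be nonconvex and bound stationarity measures at selected iterates. We know of no convergence theorem for the TLF sequence with non-summable weights and two nonconvex levels.

The difficulty is that the PG steps may raise $G$. This effect accumulates while the module is being rejected, and the module can later turn it into a much longer displacement. Our contributions are as follows.

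- We show that either the accepted weights are summable, or every accumulation point is a critical point of $F$ and a fixed point of the module (Theorem 2). Convexity of $f$ is not needed.
- We prove finite length under the condition in the abstract (Theorem 3). For constant weights it reads $\frac1{2\theta-1}+\frac1\vartheta>3$. Every semialgebraic pair admits the non-summable weights $\alpha_k\asymp1/k$.
- We show that the condition is necessary, including in the case of equality (Theorem 4).

Our proofs use the mean-width method for self-contracted curves [11], [12]. They also group iterations into time windows, as in stochastic approximation [15]. The main new step is an energy inequality for nonsmooth, nonconvex modules whose error is quadratic in the perturbation (Lemma 2). We obtain it by running the module backwards in time.

## II. The Algorithmic Framework

### A. TLF with General Weights

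Let $G=g+\phi$ be the task energy and $\mathcal G$ the associated module. We study the iteration of [1] with the weights left free.

> **Algorithm 1.** Given $x^0\in\operatorname{dom}F$, step sizes $s_k$ and weights $\alpha_k$, repeat for $k=0,1,\dots$
> 1. Choose $y^k\in\operatorname{prox}_{s_k\psi}(x^k-s_k\nabla f(x^k))$ and $z^k\in\mathcal G(x^k)$.
> 2. Set $v^k=(1-\alpha_k)y^k+\alpha_kz^k$.
> 3. If $F(v^k)\le F(y^k)$, accept and set $x^{k+1}=v^k$. Otherwise set $x^{k+1}=y^k$.

The *accepted weight* $\lambda_k$ is $\alpha_k$ if step $k$ is accepted and $0$ otherwise. Put $T_k=\sum_{j<k}\lambda_j$. Then
$$x^{k+1}=x^k-\lambda_kd^k+e^k,\qquad d^k=x^k-z^k,\qquad e^k=(1-\lambda_k)(y^k-x^k).\tag{2}$$

### B. Proximal Task Modules

For a positive definite matrix $Q$, we consider
$$\mathcal G(x)=\arg\min_z\Big\{G(z)+\tfrac12\|z-x\|_Q^2\Big\}.\tag{3}$$
This map may be multivalued and discontinuous, and any selection is allowed. It covers the following modules.

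- **Exact module.** Return a nearest point of a nonempty closed set $Z\subset\arg\min G$, which may be a single minimizer computed once. This is (3) with $G$ replaced by the indicator $\iota_Z$.
- **Proximal step.** The choice $Q=\mu I$ gives the regularized subproblem of [1], centered at the current iterate.
- **PG step on the task energy.** If $g(x)=\frac12\|\mathbf Kx-\mathbf b\|^2$ and $0<s<\|\mathbf K\|^{-2}$, then $Q=I/s-\mathbf K^\top\mathbf K$ gives $\mathcal G(x)=\operatorname{prox}_{s\phi}(x-s\nabla g(x))$.

**Remark 1.** Some restriction on the module is unavoidable. Let $F=\iota_{[0,1]}$ and $G=\iota_{\{0,1\}}$, and allow $z^k$ to be any minimizer of $G$. Every step is accepted. If $\sum\alpha_k=\infty$, long runs of $z^k=0$ and of $z^k=1$ make $x^k$ oscillate forever.

## III. Convergence Analysis

We write $\partial$ for the limiting subdifferential. The positive constants $c$ and $C$ may change from line to line.

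**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, $\psi$ is proper and lower semicontinuous (lsc), and $F$ is coercive. The function $G$ is proper, lsc and bounded below. The steps satisfy $s_k\in[s_-,s_+]\subset(0,1/L)$, and the weights satisfy $0\le\alpha_k\le\bar\alpha<1$.

Fix a ball $\mathcal B$ containing $\{F\le F(x^0)\}$ and its image under (3). This image is bounded because $G$ is proper and bounded below.

We say that a function $\Phi$ *has exponent* $\theta\in[\frac12,1)$ if for every level $\Phi_*\in\mathbb R$ there are $C,\varepsilon>0$ such that
$$|\Phi(x)-\Phi_*|^\theta\le C\|\omega\|\quad\text{whenever } x\in\mathcal B,\ \omega\in\partial\Phi(x),\ |\Phi(x)-\Phi_*|<\varepsilon.\tag{4}$$
Note that (4) is required on both sides of the level. An exponent can always be increased.

Every lsc semialgebraic function has an exponent. Indeed, by [16] it satisfies (4) at each level with some $\theta<1$. The levels that can be approached with subgradients tending to zero therefore form a discrete semialgebraic set, which is finite. At all other levels, any exponent works.

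For exponents $\theta\in(\frac12,1)$ of $F$ and $\vartheta\in[\frac12,1)$ of $G$, set
$$r=\frac{1-\theta}{2\theta-1}>0,\qquad \kappa=\frac{2\vartheta-1}{2\vartheta}\in[0,\tfrac12).$$

We begin with the facts that do not depend on the module. The argument is the standard one of [1], [2], [6].

**Theorem 1.** *Let Assumption 1 hold, and let the points $z^k$ be arbitrary.*

1. *There is $c_0>0$ with $F(x^{k+1})\le F(x^k)-c_0\|y^k-x^k\|^2$. Every accumulation point of $(x^k)$ is critical for $F$.*
2. *If $F$ has exponent $\theta$, then*
$$\sum_{j\ge k}\|e^j\|\le\sum_{j\ge k}\|y^j-x^j\|=O(k^{-r}).\tag{5}$$
*If in addition $(z^k)$ is bounded and $\sum\lambda_k<\infty$, then $(x^k)$ has finite length.*

*Proof.* Put $\rho_k=\|y^k-x^k\|$ and $c_0=(1/s_+-L)/2$. The definition of $y^k$, the descent lemma and the acceptance test give
$$F(x^{k+1})\le F(y^k)\le F(x^k)-c_0\rho_k^2,\qquad \operatorname{dist}(0,\partial F(y^k))\le(1/s_-+L)\rho_k.$$
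Hence the iterates are bounded, $F(y^k)$ decreases to a finite limit $F_*$, and $\rho_k\to0$.

Suppose $x^{k_i}\to x^*$. Comparing $y^{k_i}$ with $x^*$ in the proximal subproblem gives $\limsup\psi(y^{k_i})\le\psi(x^*)$. By lower semicontinuity, $F(y^{k_i})\to F(x^*)$. Thus $0\in\partial F(x^*)$.

Let $\Delta_k=F(y^k)-F_*$, so that $c_0\rho_{k+1}^2\le\Delta_k-\Delta_{k+1}$. If some $\Delta_k$ vanishes, (5) is trivial. Otherwise (4) gives $\Delta_{k+1}^{2\theta}\le C(\Delta_k-\Delta_{k+1})$ for large $k$. Treating the cases $\Delta_{k+1}\ge\Delta_k/2$ and $\Delta_{k+1}<\Delta_k/2$ separately, we get $\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge c$. Therefore $\Delta_k=O(k^{-1-2r})$, and
$$\sum_{k<j\le2k}\rho_j\le\sqrt{k\Delta_k/c_0}=O(k^{-r}).$$
Summing over dyadic ranges proves (5). The last assertion follows from (2). ∎

Theorem 1 covers the geometric weights of [1]. The case $T_k\to\infty$ requires two lemmas.

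The first is a perturbed form of the length bound for convex descent sequences [12], [13], [14]. Its spherical-cap argument comes from [11], [12]. What we add is that the mean width of an orbit is a Lipschitz function of its starting point.

**Lemma 1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and $\lambda_k\in[0,1]$. Suppose either that $R_k=\operatorname{prox}_{\lambda_kh}$ for all $k$, or that $\nabla h$ is 1-Lipschitz and $R_k=I-\lambda_k\nabla h$ for all $k$. Then any points $x^0,\dots,x^N$ satisfy*
$$\sum_{k<N}\|x^{k+1}-x^k\|\le C_n\big(\|x^N-x^0\|+\epsilon\big),\qquad \epsilon=\sum_{k<N}\|x^{k+1}-R_kx^k\|,$$
*where $C_n$ depends only on $n$.*

*Proof.* In both cases $R_k$ is nonexpansive and satisfies the standard inequality [17]
$$2\lambda_k\big(h(R_kx)-h(w)\big)\le\|x-w\|^2-\|R_kx-w\|^2\quad\text{for all }x,w.$$
Consider the exact orbit $w^k=x$, $w^{j+1}=R_jw^j$. The inequality shows first that $h(w^j)$ is nonincreasing, and then that
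$$\|w^{j+1}-w^m\|\le\|w^j-w^m\|\qquad(k\le j<m\le N).\tag{6}$$
Using the uniform probability measure on the unit sphere, define
$$W_k(x)=\int\max_{k\le m\le N}\langle u,w^m\rangle\,du.$$
Each $w^m$ is a nonexpansive function of $x$, so $W_k$ is 1-Lipschitz. Also $W_N=0$. We claim that
$$W_k(x)-W_{k+1}(R_kx)\ge c_n\|R_kx-x\|.\tag{7}$$

We may assume $R_kx\ne x$. For $k<i\le m$, (6) gives $\|w^i-w^m\|\le\|x-w^m\|$, that is,
$$\langle w^i-x,\,w^m-x\rangle\ge\tfrac12\|w^i-x\|^2.$$
Hence $\|w^m-x\|\ge\frac12\|R_kx-x\|$, and the unit vectors $u_m=(w^m-x)/\|w^m-x\|$ have pairwise nonnegative inner products.

Let $\bar u$ be the point of least norm in their convex hull. Carathéodory's theorem gives $\|\bar u\|^2\ge1/(n+1)$, and minimality gives $\langle\bar u,u_m\rangle\ge\|\bar u\|^2$. So every unit vector $u$ within $1/(2\sqrt{n+1})$ of $-\bar u/\|\bar u\|$ satisfies
$$\langle u,x-w^m\rangle\ge\frac{\|R_kx-x\|}{4\sqrt{n+1}}\qquad\text{for all }m>k.$$
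Outside this cap, the difference of the two integrands in (7) is nonnegative. This proves (7).

Summing (7) at $x=x^k$ and using the Lipschitz property gives
$$c_n\sum_{k<N}\|R_kx^k-x^k\|\le W_0(x^0)+\epsilon.$$
By (6), the exact orbit from $x^0$ lies in the ball of radius $\|w^N-x^0\|$ about $w^N$. Thus $W_0(x^0)\le\|w^N-x^0\|\le\|x^N-x^0\|+\epsilon$, and the lemma follows. ∎

The rest of this section uses the PG steps only through (2) and (5). These relations and (4) survive a change of Euclidean norm. We may therefore work in the inner product defined by $Q$ and assume $Q=I$. Put
$$E(x)=\min_z\Big\{G(z)+\tfrac12\|z-x\|^2\Big\},\qquad h=\tfrac12\|\cdot\|^2-E.$$
The function $h$ is finite and is a supremum of affine functions, so it is convex. Moreover $\mathcal G(x)\subset\partial h(x)$. For $z\in\partial h(x)$, the subgradient inequality reads
$$E(x')\le E(x)+\langle x-z,\,x'-x\rangle+\tfrac12\|x'-x\|^2.\tag{8}$$

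**Lemma 2.** *Let $i<l$ with $T_l-T_i\le4$. Put $\ell=\sum_{i\le k<l}\lambda_k\|d^k\|$ and $\epsilon=\sum_{i\le k<l}\|e^k\|$. Then*
$$E(x^l)\le E(x^i)-c_1\ell^2+C\epsilon\,(\epsilon+\|d^i\|),$$
*where $c_1,C>0$ depend only on $n$ and $\bar\alpha$.*

*Proof.* The map $S_k=((1-\lambda_k)I+\lambda_k\partial h)^{-1}$ inverts the subdifferential of a strongly convex function. It is therefore everywhere defined, single-valued and $(1-\lambda_k)^{-1}$-Lipschitz. By (2), $x^k=S_k(x^{k+1}-e^k)$.

Define an error-free orbit backwards by $w^l=x^l$ and $w^k=S_kw^{k+1}$. With $\Lambda=\exp(4/(1-\bar\alpha))$, we have
$$\|w^k-x^k\|\le\Lambda\epsilon\qquad(i\le k\le l).$$
Write $w^{k+1}=w^k-\lambda_k\tilde d^k$ with $w^k-\tilde d^k\in\partial h(w^k)$, and let $\tilde\ell=\sum_{i\le k<l}\lambda_k\|\tilde d^k\|$. By (8), $E(w^{k+1})\le E(w^k)-\frac12\lambda_k\|\tilde d^k\|^2$. Sum these inequalities, apply Cauchy–Schwarz, and then use (8) at $x^i$:
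$$E(x^l)\le E(w^i)-\tfrac18\tilde\ell^2\le E(x^i)+\Lambda\epsilon\|d^i\|+\tfrac12\Lambda^2\epsilon^2-\tfrac18\tilde\ell^2.\tag{9}$$

It remains to compare $\ell$ with $\tilde\ell$. Let $D=\max_{i\le k\le l}\|x^k-x^l\|$, so that $D\le\tilde\ell+\Lambda\epsilon$. Put $\hat h=h-\langle x^l,\cdot\rangle$. Then $z^k-x^l\in\partial\hat h(x^k)$, and (2) gives
$$x^k+\lambda_k(z^k-x^l)=x^{k+1}-e^k+\lambda_k(x^k-x^l).$$
Thus $x^k$ is the image of the right-hand side under $\operatorname{prox}_{\lambda_k\hat h}$. By nonexpansiveness,
$$\|x^k-\operatorname{prox}_{\lambda_k\hat h}(x^{k+1})\|\le\|e^k\|+\lambda_kD.$$
Lemma 1, applied to the reversed sequence $x^l,\dots,x^i$, now yields
$$\ell\le\epsilon+C_n(5D+\epsilon)\le C(\tilde\ell+\epsilon).$$
Hence $\tilde\ell^2\ge c\ell^2-\epsilon^2$. Substituting this in (9) completes the proof. ∎

**Theorem 2.** *Let Assumption 1 hold, let $F$ have an exponent, and let the module be (3). If $\sum\lambda_k<\infty$, then $(x^k)$ has finite length. Otherwise every accumulation point $x^*$ satisfies*
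$$0\in\partial F(x^*),\qquad x^*\in\mathcal G(x^*),\qquad 0\in\partial G(x^*).$$
*For the exact module, the second relation means $x^*\in Z$.*

*Proof.* The first case follows from Theorem 1, so suppose $T_k\to\infty$.

Let $I_j=\{k:2j\le T_k<2j+2\}$. This set is finite, and $\sum_{k\in I_j}\lambda_k\ge1$. Choose $k_j\in I_j$ minimizing $\|d^k\|$ over $I_j$. Then $T_{k_{j+1}}-T_{k_j}\le4$. Let $\ell_j$ and $\epsilon_j$ be the quantities of Lemma 2 for the block $[k_j,k_{j+1})$. For $j\ge1$ we have $I_j\subset[k_{j-1},k_{j+1})$, so
$$\|d^{k_j}\|\le b_j:=\ell_{j-1}+\ell_j.\tag{10}$$

Set $V_j=E(x^{k_j})+\frac{c_1}2\ell_{j-1}^2$. Lemma 2, (10) and Young's inequality give
$$V_{j+1}-V_j\le-\tfrac{c_1}2(\ell_{j-1}^2+\ell_j^2)+C\epsilon_j(\epsilon_j+b_j)\le-c_2b_j^2+C_2\epsilon_j^2.\tag{11}$$
The sequence $V_j$ is bounded below, and $\sum\epsilon_j<\infty$ by (5). Hence $V_j$ converges to some $V_*$, and $\sum b_j^2<\infty$.

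Every iterate in block $j$ lies within $\ell_j+\epsilon_j\to0$ of $x^{k_j}$. So for any accumulation point $x^*$, a subsequence of $(x^{k_j},z^{k_j})$ tends to $(x^*,x^*)$. Since $G$ is lsc and $E$ is continuous, $G(x^*)\le E(x^*)$. This says that $x^*\in\mathcal G(x^*)$, which implies $0\in\partial G(x^*)$. Theorem 1 gives $0\in\partial F(x^*)$. ∎

We can now prove the main result.

**Theorem 3.** *Let Assumption 1 hold, let $F$ have exponent $\theta$, and let the module be (3). Suppose that one of the following holds.*

- *(a) $G$ is convex.*
- *(b) $G$ has exponent $\vartheta$, and $\sum_{j<k}\alpha_j=O(k^{1-a})$ for some $a\in[0,1)$ with*
$$(1-a)\kappa<r.\tag{12}$$

*Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a critical point $x^*$ of $F$. If $T_k\to\infty$, then $x^*\in\mathcal G(x^*)$, and in case (b) we also have $\|x^k-x^*\|=O(T_k^{-\delta})$ for some $\delta>0$.*

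*Proof.* In case (a), $E$ is convex with 1-Lipschitz gradient, and $d^k=\nabla E(x^k)$. Lemma 1 applied to $E$, together with (5) and the boundedness of $(x^k)$, gives finite length.

In case (b), we may assume $T_k\to\infty$ and keep the notation of the previous proof. Put $\beta=r/(1-a)$, so that $\beta>\kappa$. Since $2J\le T_{k_J}\le Ck_J^{1-a}$, (5) gives
$$\sum_{j\ge J}\epsilon_j=O(J^{-\beta}).\tag{13}$$

Let $U_j=V_j-V_*$. By (10), $G(z^{k_j})=V_j+O(b_j^2)\to V_*$. Also $d^{k_j}\in\partial G(z^{k_j})$. Since $b_j\to0$ and $1/\vartheta\le2$, inequality (4) yields
$$|U_j|\le Cb_j^{1/\vartheta}\qquad\text{for large }j.\tag{14}$$

Because $\sum b_j^2<\infty$, for each large $J$ some $j\in[J/2,J]$ has $b_j^2\le C/J$. For this $j$, (11) gives
$$-C_2\sum_{i\ge J}\epsilon_i^2\le U_J\le U_j+C_2\sum_{i\ge j}\epsilon_i^2.$$
By (13) and (14), it follows that
$$|U_J|=O(J^{-1/2}+J^{-2\beta}).\tag{15}$$

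The sequence $U_j$ may increase and change sign, so we use a truncated desingularizing function. For $\sigma\in(0,1)$, let
$$\varphi(u)=\int_0^u\min\{|t|^{-\vartheta},\sigma^{-1}\}\,dt,\qquad u\in\mathbb R.$$
The constants below do not depend on $\sigma$. The function $\varphi$ is increasing, and $|\varphi(u)|\le C|u|^{1-\vartheta}$. For $t\ge0$,
$$\varphi(u+t)-\varphi(u)\le\min\{t/\sigma,\ Ct^{1-\vartheta}\}\le C\sigma^{-\kappa}\sqrt t.\tag{16}$$
The last step takes the geometric mean with weights $\kappa$ and $1-\kappa=1/(2\vartheta)$.

By (14), $|t|^\vartheta\le Cb_j$ on the interval $[U_j-c_2b_j^2,\,U_j]$. Therefore
$$\varphi(U_j)-\varphi(U_j-c_2b_j^2)\ge\frac{c_2b_j^2}{\max\{Cb_j,\sigma\}}\ge c\,(b_j-\sigma).$$
On the other hand, (11) and (16) give
$$\varphi(U_{j+1})\le\varphi(U_j-c_2b_j^2)+C\sigma^{-\kappa}\epsilon_j.$$
Combine these two inequalities, sum over $J\le j<2J$, and use (13):
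$$\sum_{J\le j<2J}b_j\le C\big(J\sigma+J^{-\beta}\sigma^{-\kappa}+|U_J|^{1-\vartheta}+|U_{2J}|^{1-\vartheta}\big).$$

Choose $\sigma=J^{-(1+\beta)/(1+\kappa)}$. The first two terms then both equal $J^{-(\beta-\kappa)/(1+\kappa)}$. By (15), the right-hand side is $O(J^{-\delta})$ for some $\delta\in(0,\beta]$. Dyadic summation gives
$$\sum_{k\ge k_J}\|x^{k+1}-x^k\|\le\sum_{j\ge J}(\ell_j+\epsilon_j)=O(J^{-\delta}).$$
This proves finite length. It also proves the rate, since $T_k\le2J+4$ on block $J$. The assertions about $x^*$ follow from Theorems 1 and 2. ∎

**Corollary 1.** *Let Assumption 1 hold, let $F$ be semialgebraic, and let the module be (3). Then TLF has finite length for every weight sequence in each of the following cases:*

- *the module is exact;*
- *$G$ is convex or has exponent $1/2$;*
- *$G$ is semialgebraic and $F$ has exponent $3/4$.*

*For arbitrary semialgebraic $F$ and $G$, TLF has finite length whenever $\alpha_k=O(1/k)$.*

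*Proof.* The convex case is Theorem 3(a). For the other listed cases, note that every weight sequence admits $a=0$. Indicator functions have exponent $1/2$, and $\vartheta=1/2$ gives $\kappa=0<r$. If $\theta=3/4$, then $r=1/2>\kappa$. Finally, $\alpha_k=O(1/k)$ admits every $a<1$. ∎

**Remark 2.** For the exact module, Corollary 1 removes both the decay of the weights and the convexity of $f$ from the finite-length theorem of [1]. The alternative $\sum\lambda_k<\infty$ in Theorem 2 cannot be excluded, because $F$ and $G$ need not have a common critical point.

## IV. Applications for Image Modeling

### A. Image Deblurring and Inpainting

Consider the energies used in [1],
$$F(x)=\tfrac12\|\mathbf Kx-\mathbf b\|^2+\mu_1\|\mathbf Wx\|_{p_1}^{p_1},\qquad G(x)=\tfrac12\|\mathbf Kx-\mathbf b\|^2+\mu_2\|\nabla x\|_{p_2}^{p_2}.$$
Here $\mathbf W$ is an invertible wavelet transform, $\nabla$ is the discrete gradient, $\mu_1,\mu_2>0$, and $p_1,p_2\in[0,1]$ are rational. The value $p_i=0$ stands for the number of nonzero entries. Both functions are semialgebraic. We assume that $F$ is coercive, which holds if $p_1>0$ or $\mathbf K$ is injective.

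If $p_i\in\{0,1\}$, the corresponding energy has exponent $1/2$; compare [18]. To see this, fix $x$ and let $V$ be the subspace on which the penalized coefficients that vanish at $x$ remain zero. Near $x$ in $V$, the energy agrees with one of finitely many quadratics $P$. Every Fréchet subgradient at $x$ projects onto $V$ as $\nabla P(x)$. A quadratic either has gradient bounded away from zero, or has a single critical value $P_*$ and satisfies $|P-P_*|\le C\|\nabla P\|^2$. Only finitely many values $P_*$ occur. Hence (4) holds with exponent $1/2$ for Fréchet subgradients, and so for limiting ones.

Corollary 1 therefore gives finite length in the following cases.

| Module | Penalties | Admissible weights |
|---|---|---|
| Exact | any $p_1,p_2$ | arbitrary |
| Proximal or PG step | $p_1\in\{0,1\}$ or $p_2\in\{0,1\}$ | arbitrary |
| Proximal or PG step | any $p_1,p_2$ | $O(1/k)$ |

### B. Learned Modules

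Consider a gradient-step denoiser $\mathcal G=I-\nabla E$, where $E$ is semialgebraic and bounded below and $\nabla E$ is 1-Lipschitz. Such maps are proximal maps [19], [20]. Explicitly, let $h=\frac12\|\cdot\|^2-E$ and let $h^*$ be its convex conjugate. Then $\mathcal G$ is the module (3) for $Q=I$ and $G=h^*-\frac12\|\cdot\|^2$.

This $G$ is lsc and semialgebraic, and $G\ge E$. So Theorems 2 and 3 apply. An unconstrained network with bounded outputs is covered only by Theorem 1, and Remark 1 explains why.

## V. Sharpness Results

**Theorem 4.** *Let $\theta,\vartheta\in(\frac12,1)$ and $a\in[0,1)$ satisfy $(1-a)\kappa\ge r$. Take $\alpha_k=\frac12(k+1)^{-a}$, $f=0$, $s_k=1$ and $Q=I$.*

1. *There are $F$ and $G$ on $\mathbb R^2$, satisfying Assumption 1 and having exponents $\theta$ and $\vartheta$, for which a TLF sequence does not converge. The function $F$ can be taken convex.*
2. *If $\theta,\vartheta$ are rational and $\vartheta>2/3$, there are semialgebraic $F$ and $G$ on $\mathbb R^3$, satisfying Assumption 1 and having these exponents, for which a TLF sequence has infinite length.*

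The proof occupies the next three subsections.

### A. Common Setting

Put $p=1/(1-\vartheta)>2$ and $m=1/(1-\theta)=2+1/r$. Then $1+1/\kappa=(3p-4)/(p-2)$ and $r\le\kappa<1/2$. In both examples,
$$F=\frac\varepsilon m\max\{H,0\}^m+\iota_{\mathcal X}$$
for a continuous function $H$, a box $\mathcal X$ and a small $\varepsilon\in(0,1)$.

We verify exponents by the following *slope test*. Let $\Phi\ge0$. Suppose that from every point with $0<\Phi<\infty$ there is a unit direction along which $\Phi^{1-\theta}$ decreases at rate at least a fixed $c>0$. Then $\|\omega\|\ge c\Phi^\theta$ for all Fréchet subgradients $\omega$, and hence for all limiting ones. So $\Phi$ has exponent $\theta$.

Write $H_k=H(x^k)$ and $\delta_k=\varepsilon H_k^{m-1}$. In both examples $H_0\le1$, and we will check that
$$0<H_{k+1}\le H_k-\delta_k/3.\tag{17}$$
As long as (17) holds, $H_k^{-1/r}$ grows by at least $\varepsilon/(3r)\ge\varepsilon/2$ per step. Hence $H_k^{-1/r}\ge\varepsilon(k+1)/2$, and so $\alpha_k\ge\frac14\varepsilon^aH_k^{a/r}$. Since $(1-a)/r\ge1/\kappa$, we obtain
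$$\delta_k\le4\varepsilon^{1-a}\alpha_kH_k^{(3p-4)/(p-2)}.\tag{18}$$
Inequality (18) at index $k$ uses (17) only at earlier indices, so it is available in an induction.

### B. A Sequence That Does Not Converge

Write $x=(\xi,\eta)$, and take $H(x)=\eta$ and $\mathcal X=[-2,2]^2$. Define target points and horizontal strips by
$$P_j=(c_j,h_j)=(\sin\log j,\ Dj^{1-p/2}),\qquad S_j=\mathbb R\times[h_j,h_{j-1}]\quad(j\ge2).$$
The strip $S_j$ has thickness $w_j\sim D(p/2-1)j^{-p/2}$. Fix $D$ so large that $\sqrt2\,(11/j)^{p/2}\le w_j/20$ for all $j\ge2$.

Let $G=0$ for $\eta\le0$ and $G=+\infty$ for $\eta>h_1$. Elsewhere, let
$$G(x)=\min\{\|x-P_j\|^p:\ x\in S_j\}.$$
Then $G$ is lsc. It passes the slope test for $\vartheta$ by moving toward an active target, which stays in the same strip. The function $F$ is convex and passes the test for $\theta$ by lowering $\eta$.

Start at $x^0=P_{j_0-1}$ with $j_0$ large. *Stage $j$* consists of the iterations with $h_j<\eta\le h_{j-1}$. We prove by induction that stage $j$ begins with $|\xi-c_j|\le10/j$. This holds for $j=j_0$.

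*All steps of stage $j$.* Suppose $|\xi-c_j|\le10/j$. Since $w_j\le1/j$ for large $j$, we have $\|x-P_j\|\le11/j$. Therefore
$$\|z-x\|\le\sqrt{2G(x)}\le w_j/20.$$
The PG step keeps $\xi$ and lowers $\eta$ by the solution $t$ of $t=\varepsilon(\eta-t)^{m-1}$. For small $\varepsilon$, this solution lies in $[\delta_k/3,\delta_k]$. By (18), $\delta_k=O(j^{2-3p/2})=o(w_j)$.

So every step has length at most $w_j/20$, and the acceptance test gives (17). The stage is therefore finite, and it ends in the top quarter of $S_{j+1}$.

The point $z$ minimizes $\|\cdot-P_i\|^p+\frac12\|\cdot-x\|^2$ over $S_i$ for some $i$ with $|i-j|\le1$. Its first coordinate thus lies between $\xi$ and $c_i$. Since $|c_i-c_j|\le2/j$, the quantity $\max\{|\xi-c_j|,2/j\}$ does not increase during the stage.

*Steps from the middle of the strip.* Suppose $w_j/4\le\eta-h_j\le3w_j/4$ and $|\xi-c_j|>2/j$. Then $z$ is interior to $S_j$, so
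$$z=x-\gamma_k(x-P_j),\qquad\gamma_k=p(1-\gamma_k)^{p-1}\|x-P_j\|^{p-2}\ge cj^{2-p}.$$
Thus $\gamma_k(\eta-h_j)\ge cj^{2-3p/2}$. For small $\varepsilon$, independent of $j$, (18) gives $\delta_k\le\alpha_k\gamma_k(\eta-h_j)$.

It follows that $z$ lies below $y$, so the step is accepted. It multiplies $|\xi-c_j|$ by $1-\alpha_k\gamma_k$ and lowers $\eta$ by at most $2\alpha_k\gamma_kw_j$.

*End of the stage.* The steps that start in the middle half of the strip lower $\eta$ by at least $w_j/3$ in total. So either $|\xi-c_j|\le2/j$ at some time, or these steps satisfy $\sum\alpha_k\gamma_k\ge1/6$. In both cases the stage ends with
$$|\xi-c_j|\le10e^{-1/6}/j<8.5/j.$$
Then $|\xi-c_{j+1}|\le9.5/j\le10/(j+1)$, which closes the induction.

Hence $\xi=\sin\log j+O(1/j)$ during stage $j$. Every point of $[-1,1]\times\{0\}$ is therefore an accumulation point. This proves part 1.

### C. A Semialgebraic Sequence of Infinite Length

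Now $p>3$ and $m$ are rational. Put $q=p-2>1$. The construction uses the familiar zigzag of alternating projections between two tangent discs. The PG steps operate a switch that decides which disc attracts the module.

Write $x=(\xi,u,\eta)$. Let $D_\pm$ be the closed unit discs centered at $(\pm1,0)$ in the $(\xi,u)$-plane. Set
$$A=2^{(p+1)/2},\qquad N=A+3,\qquad K=4(N+2),\qquad M=K+1,$$
and define
$$G(x)=\min\{\operatorname{dist}((\xi,u),D_\pm)^p:\ \pm\eta\ge0\},$$
$$H(x)=M|u|^q-\big|\eta-K\xi|u|^q\big|,\qquad\mathcal X=[-1,1]^2\times[-2M,2M].$$

Both $F$ and $G$ are lsc, semialgebraic and invariant under $(\xi,\eta)\mapsto(-\xi,-\eta)$. The function $G$ passes the slope test by moving toward an active disc. Where $0<F<\infty$ we have $|\eta|<2M$, so $F$ passes the test by moving $\eta$.

Introduce the scaled coordinates $\sigma=\xi/u^2$ and $\nu=\eta/u^p$, and start at $x^0=(0,u_0,0)$. We prove by induction that, for small $\varepsilon$ and $u_0$, all iterates satisfy
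$$0<u\le u_0,\qquad|\sigma|\le1,\qquad|\nu-\sigma|\le N.\tag{19}$$
Below, $o(1)$ refers to $u_0\to0$. All estimates are uniform on the region (19) and in $\varepsilon\in(0,1)$. We omit the index $k$ where possible. On this region $H=Mu^q(1+o(1))$, so (18) becomes
$$\delta\le C\varepsilon^{1-a}\alpha_ku^{3p-4}.\tag{20}$$

*The module step.* We have
$$\operatorname{dist}((\xi,u),D_\pm)=u^2\max\{\tfrac12\mp\sigma+O(u^2),\,0\}\le2u^2.$$
Hence $\|z-x\|\le\sqrt{2G(x)}\le Au^p$.

The module selects a sign $\pm$ and projects $\eta$ onto $\pm[0,\infty)$. It moves $(\xi,u)$ toward the center of $D_\pm$ by the distance $\tau\ge0$ that solves $\tau=p(\operatorname{dist}-\tau)^{p-1}$. Consequently
$$z_\xi-\xi=\pm\tau(1+o(1)),\qquad z_u-u=-\tau u(1+o(1)),\qquad z_\eta\in\{\eta,0\}.\tag{21}$$
We always have $\tau=O(u^{2p-2})$. In addition:

- if $\pm\sigma\le1/4$, then $\tau\ge cu^{2p-2}$;
- if $\pm\sigma\ge2/3$, then $\tau=0$;
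- if $|\nu|>A$, then the selected sign is that of $\eta$, and $z_\eta=\eta$.

*The PG step.* Minimality of $y$ and convexity of $t\mapsto\max\{t,0\}^m$ give
$$\tfrac12\|y-x\|^2\le F(x)-F(y)\le\delta\,(H(x)-H(y)).\tag{22}$$
Since $H$ is Lipschitz on $\mathcal X$, we get $\|y-x\|=O(\delta)=o(u^p)$.

Near $x$, the function $H$ is the minimum of the smooth functions $H^\pm=Mu^q\mp(\eta-K\xi u^q)$. Optimality for a branch active at $y$ gives $y-x=-\varepsilon H(y)^{m-1}\nabla H^\pm(y)$. Therefore
$$y_\xi-\xi=O(\delta u^q),\qquad0\le u-y_u=O(\delta u^{q-1}),\qquad|y_\eta-\eta|=\delta(1+o(1)).\tag{23}$$
Moreover, $y_\eta<\eta$ whenever $\nu\le K\sigma-1$.

By (22) and (23), $H(y)\le H(x)-\delta/3$. Since $\|x^{k+1}-x\|=O(u^p)=o(H(x))$, the value $H_{k+1}$ is positive. The acceptance test now gives (17).

*The bounds on $u$ and $\sigma$.* Let $\Delta$ denote the change in one iteration. By (2), (21) and (23),
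$$0\le-\frac{\Delta u}u=O(\lambda\tau+\delta u^{p-4}),\qquad\Delta\sigma=\pm\lambda\tau u^{-2}(1+o(1))+O(\delta u^{p-4}).\tag{24}$$
Both quantities are $o(1)$. In particular, the bounds on $u$ persist.

Let $\chi=\min\{1,\,2(p-3)/q\}$, which is positive because $p>3$. Then $u^{p-4}\le CH^{\chi-1}$. By (17) and the concavity of $t^\chi$,
$$\sum_{i\le k}\delta_iu_i^{p-4}\le C\sum_{i\le k}(H_i^\chi-H_{i+1}^\chi)\le CH_0^\chi=o(1).\tag{25}$$
If $|\sigma|\ge2/3$, the module term in $\Delta\sigma$ vanishes or points toward $0$. Hence $\max\{|\sigma|,3/4\}$ grows by at most $C\delta u^{p-4}$ per step. By (25), the bound $|\sigma|\le1$ persists.

*The bound on $\nu-\sigma$.* If $|\nu|\le A+1$, the next iterate has $|\nu-\sigma|\le A+2+o(1)\le N$.

Otherwise, by symmetry, assume $\nu>A+1$. The module then selects the sign $+$ and leaves $\eta$ unchanged. Since $1-\lambda\ge1/2$, relations (23) and (24) give
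$$\Delta(\nu-\sigma)=(1-\lambda)(y_\eta-\eta)u^{-p}(1+o(1))-\lambda\tau u^{-2}(1+o(1)).\tag{26}$$
This change is $o(1)$ and $\nu-\sigma>0$, so it suffices to show that (26) is nonpositive.

If $\sigma>1/4$, then $K\sigma-1>N+1\ge\nu$. So $y_\eta<\eta$, and both terms of (26) are nonpositive.

If $\sigma\le1/4$, then $\tau\ge cu^{2p-2}$. For small $\varepsilon$, (20) gives $\delta\le\frac14\alpha_k\tau u^q$. Using $v-y=\alpha_k(z-y)$ with (21) and (23), we find
$$H(v)-H(y)\le\alpha_k\tau u^q\big(-Mq+K+\tfrac14+o(1)\big)<0.$$
Since $v\in\mathcal X$, the step is accepted. Then (26) is at most $\alpha_k\tau u^{-2}(-\frac34+o(1))<0$. This completes the induction for (19).

*Infinite length.* By (17), $H_k\to0$, and hence $u_k\to0$. By (24),
$$\log(u_k/u_{k+1})\le C\big(\lambda_k\tau_k+\delta_ku_k^{p-4}\big).$$
The left-hand side has infinite sum, so (25) forces $\sum\lambda_k\tau_k=\infty$. Finally, $\|x^{k+1}-x^k\|\ge\lambda_k\tau_k-\|e^k\|$, and $\sum\|e^k\|<\infty$ by (5). The sequence therefore has infinite length. This proves part 2 and completes the proof of Theorem 4. ∎

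## VI. Conclusions

TLF does not need geometrically decaying weights. For a semialgebraic objective, exact modules and convex proximal modules admit arbitrary weights. For nonconvex proximal modules, condition (12) is necessary and sufficient for convergence over the class of energies with given exponents. For rational exponents with $\vartheta>2/3$, it is also the exact condition for finite length over semialgebraic energies.

Two questions remain open for semialgebraic pairs that violate (12). We do not know whether the length can be infinite when $1/2<\vartheta\le2/3$. We also do not know whether the iterates can fail to converge, since the sequence in Section V-C has infinite length but tends to the origin.
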